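# Exploiting Higher Order Smoothness in an Arbitrary Norm in Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\gamma$-strongly convex function of $n$ variables, Hölder smooth of order $\beta>2$, is to be minimized from $N$ pairs of noisy values. Novitskii and Gasnikov [12] proved the rate $n^{2-1/\beta}/(\gamma N^{(\beta-1)/\beta})$. When smoothness is measured in the Euclidean norm, the exponent of $n$ was later reduced to $2-2/\beta$ [2], which is optimal [10, 18]. This paper allows any norm $\|\cdot\|_X$ in the Hölder condition and proves, up to a lower order term,
$$\mathbb E[f(\overline x_N)-f(x^*)]=\mathcal O\left(\frac{(La^{\beta-1}M)^{2/\beta}}{\gamma}\Big(\frac{n^2\sigma^2}{N}\Big)^{\frac{\beta-1}{\beta}}\right).$$
Here $M$ is the mean of $\|\cdot\|_X$ on the Euclidean unit sphere, and for symmetric norms $a$ is its minimum. The Euclidean theory has the maximum in both places. The optimal Euclidean rate therefore holds under a much weaker assumption, and on familiar subclasses it improves by up to a factor of almost $n$. The new bound is minimax optimal for every $\ell_q$ norm with $q<\infty$, and optimal up to $(\ln en)^{1/\beta}$ for every symmetric norm.

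**Keywords:** zeroth-order optimization · higher order smoothness · non-Euclidean norms · smoothing kernel · minimax rate

## 1 Introduction

In zero-order stochastic optimization a method sees only noisy values of the objective and has to build its own gradient estimates. Polyak and Tsybakov [13] showed that a smoothing kernel turns smoothness of order $\beta$ into the error $N^{-(\beta-1)/\beta}$. Following Bach and Perchet [5], the dimension factor was reduced to $n^2$ in [3], to $n^{2-1/\beta}$ in [12] and to $n^{2-2/\beta}$ in [2]. Zhang et al. [18] and Loginov et al. [10] proved that the last factor cannot be lowered on the Euclidean Hölder class.

These bounds are governed by the direction in which $f$ is least smooth. The aim of this paper is to remove that dependence. We keep the oracle and the Euclidean strong convexity of [12], and bound the Taylor remainder by $L\|z-x\|_X^\beta$ for an arbitrary known norm.

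The method is Algorithm 1. It uses the usual kernel estimator at a randomly chosen radius. The largest radius drives the iterate. The difference between two consecutive radii corrects the bias, but it is too noisy to be added to the step. It therefore moves an auxiliary point, which is tied to the iterate by a penalty in the norm $\|\cdot\|_X$.

> **Algorithm 1.** Multi-radius zero-order proximal gradient
>
> **Requires:** kernel $K$, radii $\tau_0,\dots,\tau_J$, probabilities $\pi_0,\dots,\pi_J$, weights $\lambda_1,\dots,\lambda_J$, a point $\overline x\in Q$.
>
> **For** $T=1,2,4,\dots$, as long as the epoch fits into the budget of $N$ iterations, put $\alpha=4/(\gamma T)$ and $u_1^0=\dots=u_1^J=\overline x$. For $k=1,\dots,T$, write $x_k=u_k^0$ and do the following.
>
> 1. Draw independently $j_k\sim\pi$, $r_k$ uniform on $[-1,1]$ and $e_k$ uniform on the unit sphere. Observe $y_k=f(x_k+\tau_{j_k}r_ke_k)+\xi_k$ and $y_k'=f(x_k-\tau_{j_k}r_ke_k)+\xi_k'$.
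> 2. Put $g_k=\frac{n}{2\tau_{j_k}}(y_k-y_k')K(r_k)e_k$, then $\widetilde g_k^{\,j}=\mathbf 1\{j_k=j\}g_k/\pi_j$ and $\widetilde d_k^{\,j}=\widetilde g_k^{\,j}-\widetilde g_k^{\,j-1}$, with $\widetilde g_k^{\,-1}=0$.
> 3. Let $u_{k+1}=(u^0_{k+1},\dots,u^J_{k+1})$ minimize over $Q\times(\mathbb R^n)^J$ the function
> $$\sum_{j=0}^J\Big(\langle\widetilde d_k^{\,j},u^j\rangle+\frac{\pi_j}{2\alpha}\|u^j-u_k^j\|^2\Big)+\sum_{j=1}^J\lambda_j\|u^j-u^0\|_X .$$
>
> At the end of the epoch put $\overline x=\frac1T\sum_{k=1}^Tx_k$.
>
> **Output:** $\overline x_N=\overline x$.

As in [12], an iteration uses two function values with different noises.

**Contributions.**

1. For strongly convex functions we prove the bound in the abstract for every norm, under noise that need not be centered or independent across iterations (Theorem 1). The convex case follows by regularization (Theorem 2).
2. We prove a lower bound for every norm and every method (Theorem 3). The two bounds determine the exponent of $n$ for all $\ell_q$ norms and all $\beta>2$.

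**Table 1.** The exponent $\kappa$ in the error $n^{\kappa}/(\gamma N^{(\beta-1)/\beta})$ under the Hölder condition in $\ell_q$.

| | $1\le q<2$ | $q=2$ | $2<q\le\infty$ |
|---|---|---|---|
| lower bound (Theorem 3) | $2-\frac3\beta+\frac2{q\beta}$ | $2-\frac2\beta$ | $1-\frac2\beta+\frac2q$ |
| **this work (Theorem 1)** | $2-\frac3\beta+\frac2{q\beta}$ | $2-\frac2\beta$ | $1-\frac2\beta+\frac2q$ |
| Akhavan, Chzhen, Pontil, Tsybakov [2] | $1-\frac2\beta+\frac2q$ | $2-\frac2\beta$ | $2-\frac2\beta$ |
| Novitskii, Gasnikov [12] | $1-\frac1\beta+\frac2q$ | $2-\frac1\beta$ | $2-\frac1\beta$ |
| Akhavan, Pontil, Tsybakov [3] | $1+\frac2q$ | $2$ | $2$ |

**Comments on Table 1.**

1. The last three rows are Euclidean results, applied with the Euclidean constant $L\max(1,n^{\beta(1/q-1/2)})$. The lower bound for $q=2$ is due to [10, 18].
2. For $q>2$ the norm $n^{1/2-1/q}\|\cdot\|_q$ dominates the Euclidean norm. The Hölder condition in this norm is thus weaker than that of [12]: along a coordinate axis the remainder may be $n^{\beta(1/2-1/q)}$ times larger. Theorem 1 still gives the exponent $2-2/\beta$.
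3. At $q=\beta$ the exponent is $1$. This was known for additive functions [4], and Theorem 1 shows that additivity is unnecessary.
4. At $q=\infty$ the exponent is $1-2/\beta$. The upper bound then has an extra factor $(\ln en)^{1/\beta}$.
5. At $q=1$ the optimal exponent is $2-1/\beta$, the one that [12] obtained for $q=2$. Coordinatewise differences [7] also give it, so for $q=1$ the contribution is the lower bound.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_*$ is the dual of $\|\cdot\|_X$. The random vectors $e$, $\omega$ and $\theta$ are uniform on the Euclidean unit sphere, the Euclidean unit ball and $\{\pm n^{-1/2}\}^n$, respectively. Positive constants $c,C,C_1,\dots$ depend only on $\beta$. Put
$$a_0=\min_{\|x\|=1}\|x\|_X,\qquad a=\min_v\big(\mathbb E\|v\|_X^\beta\big)^{1/\beta},\qquad M=\mathbb E\|e\|_X,\qquad M_*=\mathbb E\|\theta\|_* .$$
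The second minimum is over all random vectors with $\|v\|=1$ and $\mathbb E[vv^\top]=I/n$. Clearly $a\ge a_0$.

For every $y$ we have $M\|y\|_*\ge\mathbb E|\langle y,e\rangle|\ge\|y\|/n$. Together with duality, this gives
$$\|y\|\le nM\|y\|_*,\qquad \|y\|_X\le nM\|y\|. \tag{1}$$

### 2.2 Problem

We minimize $f$ over a convex compact set $Q\subset\mathbb R^n$, and $x^*$ denotes a minimizer. The function is defined on the open Euclidean $\varepsilon_0$-neighborhood $U$ of $Q$. Strong convexity and the Lipschitz property always refer to the Euclidean norm.

### 2.3 Noise

Let $\mathcal G_k$ be the $\sigma$-field generated by all earlier iterations and by $\xi_k,\xi_k'$.

**Assumption 1.** At every iteration:

1. $\mathbb E[\xi_k^2]\le\sigma^2$ and $\mathbb E[\xi_k'^2]\le\sigma^2$, where $\sigma>0$;
2. the triple $(j_k,r_k,e_k)$ is independent of $\mathcal G_k$.

This is the adversarial noise model of [3, 12], with $j_k$ counted as part of the random step length.

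### 2.4 Higher order smoothness

Let $l=\lceil\beta\rceil-1\ge2$, and let $T_x$ be the Taylor polynomial of $f$ of degree $l$ at $x$. The class $\mathcal F^X_\beta(L)$ consists of the functions $f\in C^l(U)$ such that
$$|f(z)-T_x(z)|\le L\|z-x\|_X^\beta\qquad\text{for all }x,z\in U. \tag{2}$$
Its $\gamma$-strongly convex members form the class $\mathcal F^X_{\gamma,\beta}(L)$. For the Euclidean norm, (2) is the condition of [12]. The upper and lower bounds involve the effective constants
$$L_X=La^{\beta-1}M,\qquad \underline L_X=La_0^{\beta-1}/M_* .$$

### 2.5 Kernel

Let $r$ be uniform on $[-1,1]$, and let $p_i$ be the Legendre polynomials, orthonormal for the law of $r$. We take the kernel of [13, 5] with one more vanishing moment, $K=\sum_{i=0}^{l+1}p_i'(0)p_i$. It satisfies $|K|\le C$ and
$$\mathbb E[rK(r)]=1,\qquad \mathbb E[r^iK(r)]=0\quad(2\le i\le l+1). \tag{3}$$

At a point $x$ and radius $\tau$ the estimator equals $(A+Z)e$, where
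$$A=\frac{n}{2\tau}K(r)(\xi-\xi'),\qquad Z=\frac n{2\tau}K(r)\big(f(x+\tau re)-f(x-\tau re)\big).$$
The term $Ae$ is centered by Assumption 1. By the divergence theorem, the conditional mean of the estimator is
$$m_\tau(x)=\mathbb E\big[rK(r)\nabla f(x+\tau r\omega)\big]. \tag{4}$$

Suppose that $f$ is $G$-Lipschitz. Then $\|m_\tau(x)\|\le CG$. For fixed $r$, the quantity $Z$ is an odd $CnG$-Lipschitz function of $e$. As in [14, 12], concentration on the sphere [16, Theorem 5.1.4] gives
$$\mathbb P(|Z|>t)\le2\exp\Big(-\frac{ct^2}{nG^2}\Big),\qquad \mathbb E Z^2\le CnG^2. \tag{5}$$

Write $\mathcal D=\frac1n\sum_i\partial_i^2$. The divergence theorem also gives, for $\psi\in C^2$,
$$\mathbb E\psi(x+\varrho e)-\psi(x)=\int_0^\varrho t\,\mathbb E\,\mathcal D\psi(x+t\omega)\,dt. \tag{6}$$

## 3 Theorems

Theorems 1 and 2 bound the error of Algorithm 1 for strongly convex and convex functions. Theorem 3 is the lower bound.

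**Theorem 1.** *Let $\|\cdot\|_X$ be any norm and $\beta>2$. Let $f\in\mathcal F^X_{\gamma,\beta}(L)$ be $G$-Lipschitz on $U$, and let Assumption 1 hold. Run Algorithm 1 with*
$$\tau_j=2^{-j}\Big(\frac{n\sigma}{L_X\sqrt N}\Big)^{1/\beta},\quad J=\lceil\log_2n\rceil,\quad \pi_j\propto(j+1)^{-2},\quad\lambda_j=2C_1L(a\tau_{j-1})^{\beta-1},$$
*where $C_1$ is the constant in (7). If $3\tau_0a/a_0<\varepsilon_0$, then*
$$\mathbb E[f(\overline x_N)-f(x^*)]\le\frac C\gamma\left(L_X^{2/\beta}\Big(\frac{n^2\sigma^2}N\Big)^{\frac{\beta-1}\beta}+\frac{nG^2(1+\ln N)}N\right).$$

*Proof.* Strong convexity and the Lipschitz property give $f-f(x^*)\le2G^2/\gamma$ on $Q$. We may therefore assume $N\ge n$. Put
$$\eta=L_X\tau_0^{\beta-1}=\frac{n\sigma}{\tau_0\sqrt N},\qquad V=N\eta^2+nG^2(1+\ln N).$$
The claim is that the error is at most $CV/(\gamma N)$. Note that $1/\pi_j\le2(j+1)^2$.

**Step 1 (Bias in the dual norm).** We show that for $x\in Q$ and $0<\tau\le\tau_0$,
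$$\|m_\tau(x)-\nabla f(x)\|_*\le C_1L(a\tau)^{\beta-1}. \tag{7}$$
The sampled directions have $X$-norm about $M$, which may be far larger than $a$. But spherical means depend on $f$ only through its Laplacian, and the Laplacian can be computed along any isotropic family of directions.

Define $E_0\psi(z)=\mathbb E[rK(r)\psi(z+\tau r\omega)]-\psi(z)$ and $\phi=E_0f$. By (4), the bias is $\nabla\phi(x)$. By (3), $E_0$ annihilates polynomials of degree at most $l$. Put $p=\lfloor l/2\rfloor+1$ and $\Lambda=L(a\tau)^\beta$.

*Factoring out Laplacians.* We construct operators $E_1,\dots,E_p$ such that
$$E_i\psi=E_{i+1}\mathcal D\psi\qquad(0\le i<p,\ \psi\in C^2). \tag{8}$$
Each will have the form $E_i\psi(z)=\int_{[0,\tau]}\mathbb E\psi(z+\varrho e)\,\nu_i(d\varrho)$, where the signed measure $\nu_i$ has total variation at most $C\tau^{2i}$. Each $E_i$ with $i<p$ will annihilate polynomials of degree at most $l-2i$.

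The operator $E_0$ has these properties. Suppose that $E_i$ has them and $i<p$. Then $l-2i\ge0$, so $\nu_i$ has total mass zero. By (6), identity (8) holds with
$$E_{i+1}\psi(z)=\int_{[0,\tau]}\int_0^\varrho t\,\mathbb E\psi(z+t\omega)\,dt\,\nu_i(d\varrho).$$
This operator has the required form, and the total variation is multiplied by at most $\tau^2/2$. The Laplacian maps the polynomials of degree at most $s$ onto those of degree at most $s-2$. Hence (8) also gives the annihilation property of $E_{i+1}$.

*Changing the directions.* Let $v$ attain the minimum in the definition of $a$. Put $t_s=s/(pl)$ for $s=0,\dots,l$. Choose weights $b_s$ such that $\sum_sb_sP(t_s)=P''(0)$ for all univariate polynomials $P$ of degree at most $l$. They depend only on $l$. Define
$$\mathcal D_\tau\psi(z)=\tau^{-2}\sum_{s=0}^lb_s\,\mathbb E\psi(z+t_s\tau v).$$
This is a convolution with a measure of total variation at most $C\tau^{-2}$, supported in the ball of radius $\tau/p$. In particular it commutes with $\mathcal D$.

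Since $\mathbb E[vv^\top]=I/n$, the operators $\mathcal D_\tau$ and $\mathcal D$ agree on polynomials of degree at most $l$. Thus $\mathcal Df(z)=(\mathcal D_\tau T_z)(z)$ because $l\ge2$, and $\mathcal D_\tau^pT_z=0$ because $2p>l$.

Put $\rho=\mathcal Df-\mathcal D_\tau f$. The shifts that occur in $\mathcal D_\tau^p$ have $X$-norm at most $\frac\tau p\sum_{i=1}^p\|v_i\|_X$, where the $v_i$ are independent copies of $v$. Applying (2) to $f-T_z$, and then Minkowski's inequality, we get
$$|\rho(z)|\le C\tau^{-2}\Lambda,\qquad|\mathcal D_\tau^pf(z)|\le C\tau^{-2p}\Lambda .$$
By (8), $E_i\mathcal D_\tau^if=E_{i+1}\mathcal D_\tau^{i+1}f+E_{i+1}\mathcal D_\tau^i\rho$. Summation over $i$ yields
$$\phi=E_p\mathcal D_\tau^pf+\sum_{i=0}^{p-1}E_{i+1}\mathcal D_\tau^i\rho .$$
Therefore $|\phi(z)|\le C\Lambda$ whenever the closed ball of radius $2\tau$ around $z$ lies in $U$.

*From values to the gradient.* Let $\|h\|_X=a\tau$. Then $\|h\|\le a\tau/a_0$, so the condition on $\varepsilon_0$ gives $|\phi(x+th)|\le C\Lambda$ for $|t|\le1$.

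Let $P$ be the Taylor polynomial of degree $l$ of $t\mapsto\phi(x+th)$ at zero. The function $\phi$ is a signed mixture of translates of $f$ with total variation at most $C$. So (2) gives $|P(t)-\phi(x+th)|\le C\Lambda$ on $[-1,1]$, and $|P|\le C\Lambda$ there. All norms on univariate polynomials of degree at most $l$ are equivalent, so
$$|\langle\nabla\phi(x),h\rangle|=|P'(0)|\le C\Lambda .$$
Dividing by $a\tau$ proves (7).

**Step 2 (Accumulated noise in the norm $X$).** Fix an epoch and a level $j$. We show that for every $t\le T$,
$$\mathbb E\Big\|\sum_{k=1}^t\big(\widetilde g_k^{\,j}-m_{\tau_j}(x_k)\big)\Big\|_X\le\frac{C\,2^jM\sqrt{TV}}{\pi_j}. \tag{9}$$

First consider vectors $\zeta_k=Y_ke_k$ determined by the end of iteration $k$, where $|Y_k|\le B_k$ and $B_k$ is $\mathcal G_k$-measurable. The scalar $Y_k$ may depend on $e_k$. Let $S=\sum_{k\le t}(\zeta_k-\mathbb E[\zeta_k|\mathcal G_k])$.

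Take a standard Gaussian vector $W$ and $s>0$, and put $\Psi(y)=\mathbb E\|y+sW\|_X$. This function is smooth and convex, with $\Psi\ge\|\cdot\|_X$ and $\Psi(0)\le s\sqrt nM$. The heat equation gives
$$sn\,\mathcal D\Psi(y)=\partial_s\mathbb E\|y+sW\|_X\le\mathbb E\|W\|_X\le\sqrt nM .$$

Condition on $\mathcal G_k$, and let $\zeta_k'$ be a conditionally independent copy of $\zeta_k$. For any $\mathcal G_k$-measurable $y$,
$$\begin{aligned}
\mathbb E\Psi(y+\zeta_k-\mathbb E\zeta_k)&\le\mathbb E\Psi(y+\zeta_k-\zeta_k')\le\tfrac12\mathbb E\big[\Psi(y+2\zeta_k)+\Psi(y-2\zeta_k)\big]\\
&\le\mathbb E\Psi(y+2B_ke_k)\le\Psi(y)+\frac{2B_k^2M}{s\sqrt n}.
\end{aligned}$$
The first two inequalities use convexity. The third holds because $b\mapsto\Psi(y+be_k)+\Psi(y-be_k)$ is nondecreasing in $|b|$ and $e_k$ is symmetric. The last follows from (6). Summing over $k$ and optimizing $s$, we obtain
$$\mathbb E\|S\|_X\le3M\Big(\sum_{k\le t}\mathbb EB_k^2\Big)^{1/2}. \tag{10}$$

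Now write $\pi_j\widetilde g_k^{\,j}=\mathbf 1\{j_k=j\}(A_k+Z_k)e_k$, with $A_k$ and $Z_k$ taken at radius $\tau_j$. Its conditional mean is $\pi_jm_{\tau_j}(x_k)$. By (5) and the Cauchy–Schwarz inequality, there is $B=CG\sqrt{n(1+\ln N)}$ such that
$$\mathbb E\big[|Z_k|\mathbf 1\{|Z_k|>B\}\big]\le CG\sqrt n/N^2 .$$
Apply (10) with
$$Y_k=\mathbf 1\{j_k=j\}\big(A_k+Z_k\mathbf 1\{|Z_k|\le B\}\big),\qquad B_k=\frac{Cn|\xi_k-\xi_k'|}{\tau_j}+B .$$
Here $\mathbb EB_k^2\le C4^jV$. By (1), the omitted part and its conditional mean contribute at most $2t\cdot nM\cdot CG\sqrt n/N^2$. This is at most $CM\sqrt V$, since $tn\le N^2$. Dividing by $\pi_j$ proves (9).

**Step 3 (One epoch).** Let $d_k^j=\mathbb E[\widetilde d_k^{\,j}|\mathcal G_k]$. Then $\sum_{j=0}^Jd_k^j=m_{\tau_J}(x_k)$ and $\|d_k^j\|\le CG$. By (7),
$$\|d_k^j\|_*\le\lambda_j\qquad(j\ge1). \tag{11}$$
Write $H(u)=\sum_{j\ge1}\lambda_j\|u^j-u^0\|_X$ and $|u|_\pi^2=\sum_{j\ge0}\pi_j\|u^j\|^2$. The point $u_{k+1}$ minimizes $H(u)+\frac1{2\alpha}|u-z_k|_\pi^2$, where $z_k^j=u_k^j-\alpha\widetilde d_k^{\,j}/\pi_j$. By strong convexity of this objective, every $w\in Q\times(\mathbb R^n)^J$ satisfies
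$$H(u_{k+1})+\frac{|u_{k+1}-w|_\pi^2}{2\alpha}\le H(w)+\frac{|z_k-w|_\pi^2}{2\alpha}. \tag{12}$$

We compare $u_k$ with a point that receives the same noise at all levels $j\ge1$. Put $w_k^0=x^*$ for all $k$, and
$$w_1^j=x^*,\qquad w_{k+1}^j=w_k^j-\frac\alpha{\pi_j}\big(\widetilde d_k^{\,j}-d_k^j\big)\qquad(j\ge1).$$
Then $z_k^j-w_{k+1}^j=u_k^j-w_k^j-\alpha d_k^j/\pi_j$ for $j\ge1$, so the noise of these levels cancels. Let $D_k=|u_k-w_k|_\pi^2$. Inequality (12) with $w=w_{k+1}$ becomes
$$\begin{aligned}
\langle\widetilde d_k^{\,0},x_k-x^*\rangle+\sum_{j\ge1}\langle d_k^j,u_k^j-w_k^j\rangle\le{}&\frac{D_k-D_{k+1}}{2\alpha}+H(w_{k+1})-H(u_{k+1})\\
&+\frac\alpha2\Big(\frac{\|\widetilde d_k^{\,0}\|^2}{\pi_0}+\sum_{j\ge1}\frac{\|d_k^j\|^2}{\pi_j}\Big).
\end{aligned}$$
The last bracket has expectation at most $CV$. This follows from Assumption 1, from (5), and from $\sum_j1/\pi_j\le2(J+1)^3\le Cn$.

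Since $u_k^j-w_k^j=(x_k-x^*)+(u_k^j-u_k^0)-(w_k^j-w_k^0)$, inequality (11) gives
$$\sum_{j\ge1}\langle d_k^j,u_k^j-w_k^j\rangle\ge\sum_{j\ge1}\langle d_k^j,x_k-x^*\rangle-H(u_k)-H(w_k).$$
Take expectations and sum over $k$. The terms $H(u_k)$ telescope, $H(u_1)=0$, and $D_1=\|x_1-x^*\|^2$. Hence
$$\frac1T\sum_{k=1}^T\mathbb E\langle m_{\tau_J}(x_k),x_k-x^*\rangle\le\frac{\mathbb E\|x_1-x^*\|^2}{2\alpha T}+2\max_{k\le T+1}\mathbb EH(w_k)+C\alpha V. \tag{13}$$

The noise of the small radii now enters only through $H(w_k)$. We have $\lambda_jM\le C\eta\,2^{-j(\beta-1)}$ and $\eta\sqrt T\le\sqrt V$. Applying (9) at levels $j$ and $j-1$,
$$\mathbb EH(w_k)\le\sum_{j=1}^J\lambda_j\frac\alpha{\pi_j}\cdot\frac{C2^jM\sqrt{TV}}{\pi_j}\le C\alpha V\sum_{j\ge1}(j+1)^42^{-j(\beta-2)}\le C\alpha V. \tag{14}$$
The series converges because $\beta>2$.

**Step 4 (Combining the epochs).** By (1), (7) and $2^J\ge n$,
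$$\|m_{\tau_J}(x)-\nabla f(x)\|\le nM\cdot C_1L(a\tau_0)^{\beta-1}2^{-J}\le C_1\eta .$$
Strong convexity then gives, for $x\in Q$,
$$\langle m_{\tau_J}(x),x-x^*\rangle\ge f(x)-f(x^*)-\frac{C_1^2\eta^2}{2\gamma}.$$

Let $\Delta_s$ be the expected error of $\overline x$ after epoch $s$, whose length is $T_s=2^{s-1}$. Insert the last inequality and (14) into (13). We also use $\alpha=4/(\gamma T_s)$, the bound $\eta^2\le V/T_s$, the inequality $\frac\gamma2\|x_1-x^*\|^2\le f(x_1)-f(x^*)$, and convexity of $f$. The result is
$$\Delta_s\le\frac{\Delta_{s-1}}4+\frac{C_2V}{\gamma T_s},$$
where we may take $C_2\ge1$. Since $\Delta_0\le2G^2/\gamma\le2V/\gamma$, induction gives $\Delta_s\le2C_2V/(\gamma T_s)$. The last epoch has length at least $N/4$. $\square$

With a single radius, Step 1 and the usual analysis would give $\max_{\|x\|=1}\|x\|_X$ in place of $M$. Steps 2 and 3 replace this maximum by the mean.

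**Theorem 2.** *Let $f\in\mathcal F_\beta^X(L)$ be convex, $\beta>2$, and let Assumption 1 hold. Let $x_0\in Q$, $R\ge\|x_0-x^*\|$ and $\gamma=\varepsilon/R^2$. Suppose that $f_\gamma=f+\frac\gamma2\|\cdot-x_0\|^2$ is $G$-Lipschitz on $U$. Apply Algorithm 1 to $f_\gamma$ with the parameters of Theorem 1. Then $\mathbb E[f(\overline x_N)-f(x^*)]\le\varepsilon$, provided that $3\tau_0a/a_0<\varepsilon_0$ and*
$$N\ge C\max\left\{n^2\sigma^2L_X^{\frac2{\beta-1}}\Big(\frac R\varepsilon\Big)^{2+\frac2{\beta-1}},\ \frac{nG^2R^2(1+\ln N)}{\varepsilon^2}\right\}.$$

*Proof.* This is the regularization argument of [12]. Since $l\ge2$, adding a quadratic does not change the Taylor remainder, so $f_\gamma\in\mathcal F^X_{\gamma,\beta}(L)$. For the stated $N$, Theorem 1 bounds the error for $f_\gamma$ by $\varepsilon/2$. Finally, $f(x)-f(x^*)\le f_\gamma(x)-\min_Qf_\gamma+\gamma R^2/2$. $\square$

**Theorem 3.** *Let $\|\cdot\|_X$ be any norm, $\beta>2$, $Q$ the Euclidean unit ball and $\varepsilon_0=1$. Let the noises be independent $\mathcal N(0,\sigma^2)$ variables, and put $\delta=n\sigma/\sqrt N$. Suppose that $N$ is so large that*
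$$\underline L_X^{2/\beta}\delta^{1-2/\beta}\le c\gamma a_0M_*,\qquad\underline L_X^{1/\beta}\delta^{1-1/\beta}\le c\gamma. \tag{15}$$
*Consider any randomized adaptive method with $2N$ queries and output $\widehat x$. There is $f\in\mathcal F^X_{\gamma,\beta}(L)$, $7\gamma$-Lipschitz on $U$, such that*
$$\mathbb E[f(\widehat x)-f(x^*)]\ge\frac c\gamma\,\underline L_X^{2/\beta}\Big(\frac{n^2\sigma^2}N\Big)^{\frac{\beta-1}\beta}.$$

*Proof.* As in [18], we localize a hypercube of linear perturbations by one radial factor. We also bend the linear function, on a scale fixed by the dual norm.

**Step 1 (The family).** Put $\mu=\min(1,8a_0M_*)$. Call $\theta\in\{\pm n^{-1/2}\}^n$ admissible if $\|\theta\|_*\le\mu/a_0$. Every $\theta$ satisfies $\|\theta\|_*\le1/a_0$. Hence $\mu\ge a_0M_*$, and by Markov's inequality at least $7/8$ of the vertices are admissible.

For a large constant $C_3$, put $\tau=(C_3\delta/\underline L_X)^{1/\beta}$ and $\eta=\delta/(4\tau)$. Define
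$$f_\theta(x)=\gamma\|x\|^2+\phi_\theta(x),\qquad\phi_\theta(x)=\eta\mu\tau\,\sin\Big(\frac{\langle\theta,x\rangle}{\mu\tau}\Big)\exp\Big(-\frac{\|x\|^2}{2\tau^2}\Big).$$
On any line, the exponential factor is a one-dimensional Gaussian function times a number in $(0,1]$. So if $|\langle\theta,h\rangle|\le\mu\tau$ and $\|h\|\le\tau$, then for all $x$ and $t$,
$$\Big|\frac{d^i}{dt^i}\phi_\theta(x+th)\Big|\le C\eta\mu\tau\qquad(i\le l+1). \tag{16}$$

For admissible $\theta$, inequality (16) applies to every $h$ with $\|h\|_X=a_0\tau$. The Taylor remainder at $x+th$ is then at most
$$C\eta\mu\tau\min(|t|^l,|t|^{l+1})\le2C\delta a_0M_*|t|^\beta\le L(a_0\tau|t|)^\beta,$$
provided $C_3\ge2C$. Thus (2) holds.

For any $\theta$, inequality (16) applies to every $h$ with $\|h\|=\mu\tau$. So $\|\nabla^2\phi_\theta\|\le C\eta/(\mu\tau)$. By (15) with $c$ small, this is at most $\gamma$, and also $\eta\le\gamma$. Consequently $\gamma I\preceq\nabla^2f_\theta\preceq3\gamma I$. Since $\nabla f_\theta(0)=\eta\theta$, the function $f_\theta$ is $7\gamma$-Lipschitz on $U$.

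The function $f_\theta$ is invariant under the orthogonal maps that fix $\theta$. Its unique minimizer is therefore $-b\theta$ for some $b$, and the Hessian bounds give $\eta/(3\gamma)\le b\le\eta/\gamma\le1$.

**Step 2 (Testing).** Let $\theta^{(i)}$ be $\theta$ with its $i$-th sign changed. For every $x$,
$$\sum_{i=1}^n\big(f_\theta(x)-f_{\theta^{(i)}}(x)\big)^2\le\frac{4\eta^2}n\|x\|^2e^{-\|x\|^2/\tau^2}\le\frac{4\eta^2\tau^2}n .$$
Let $P_\theta$ be the law of the whole run under $f_\theta$. The chain rule for the Kullback–Leibler divergence gives
$$\frac1n\sum_{i=1}^n\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(i)}})\le\frac{2N}{2\sigma^2}\cdot\frac{4\eta^2\tau^2}{n^2}=\frac14 .$$
Let $F$ be the fraction of indices with $\widehat x_i\theta_i\ge0$. Following Assouad's argument [15], pair $\theta$ with $\theta^{(i)}$. The two probabilities of an error in coordinate $i$ sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_\theta F$ over the hypercube is at least $\frac12(1-\sqrt{1/8})>\frac14$.

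The inadmissible vertices contribute at most $1/8$ to this average. So some admissible $\theta$ has $\mathbb E_\theta F\ge1/8$. For this $\theta$,
$$\mathbb E[f_\theta(\widehat x)-f_\theta(x^*)]\ge\frac\gamma2\mathbb E\|\widehat x+b\theta\|^2\ge\frac{\gamma b^2}{16}\ge\frac{\eta^2}{144\gamma}.$$
Substituting $\eta$ finishes the proof. $\square$

## 4 Examples

For large $N$ the first term in Theorem 1 dominates. Up to a constant, the upper and lower bounds then differ by the factor $\big((a/a_0)^{\beta-1}MM_*\big)^{2/\beta}$. We evaluate it using standard moment bounds for random vectors and matrices [16].

**Symmetric norms.** Suppose that $\|\cdot\|_X$ is invariant under permutations and sign changes of the coordinates. A random signed permutation of a unit vector has covariance $I/n$, so $a=a_0$.

Let $\mathbf 1=(1,\dots,1)$. Symmetry and convexity give
$$\frac{\|x\|_1}n\|\mathbf 1\|_X\le\|x\|_X\le\|x\|_\infty\|\mathbf 1\|_X .$$
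Hence $M_*=\sqrt n/\|\mathbf 1\|_X$ and $M\le C\sqrt{\ln(en)/n}\,\|\mathbf 1\|_X$. Up to a factor $C(\ln en)^{1/\beta}$, the minimax error for large $N$ is therefore
$$\frac1\gamma\Big(La_0^{\beta-1}\frac{\|\mathbf 1\|_X}{\sqrt n}\Big)^{2/\beta}\Big(\frac{n^2\sigma^2}N\Big)^{\frac{\beta-1}\beta}.$$

**The norms $\ell_q$.** Here
$$a=a_0=\min(1,n^{1/q-1/2}),\qquad M_*=n^{1/2-1/q},\qquad M\le C\sqrt{\min(q,\ln en)}\;n^{1/q-1/2}.$$
These values give Table 1, with no logarithmic gap for fixed $q<\infty$.

**Schatten norms.** Let the variable be a $\sqrt n\times\sqrt n$ matrix and $\|\cdot\|_X$ the Schatten $q$-norm. Multiplication on both sides by independent random orthogonal matrices shows that $a=a_0$. The matrices $e$ and $\theta$ have expected operator norm at most $Cn^{-1/4}$, so $MM_*\le C$. The bounds match up to a constant for all $1\le q\le\infty$.

**Local interactions.** Let $f(x)=\sum_sf_s(x_{I_s})$ be strongly convex. Suppose that each index set $I_s$ has at most $m$ elements, each coordinate lies in at most $m$ sets, and each $f_s$ has Euclidean Hölder constant $L$. The Taylor remainder for an increment $h$ is at most
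$$L\sum_s\|h_{I_s}\|^\beta\le Lm^{\beta/2}\|h\|_\beta^\beta .$$
Theorem 1 gives the dimension factor $mn$, and the method does not need to know the sets $I_s$. The case $m=1$ is the additive model of [4].

**Soft maximum.** Let $f$ be a strongly convex quadratic plus $\ln\sum_ic_i\exp(x_i)$, with unknown weights $c_i>0$. The derivatives of the second term along $h$ are cumulants of a random variable bounded by $\|h\|_\infty$. So (2) holds in $\ell_\infty$ with $L\le C$. When two equal weights dominate the others, the Euclidean constant is also of order one. The Euclidean bounds then give the factor $n^{2-2/\beta}$, whereas Theorem 1 gives $n^{1-2/\beta}(\ln en)^{1/\beta}$.

## 5 Discussion and related work

The closest results are [2, 10, 18] for the Euclidean norm and [4] for additive functions. Yu et al. [17] and Loginov et al. [10] obtain better dimension factors under Hilbert–Schmidt smoothness. That assumption strengthens the Euclidean one and is of a different kind from (2). The paper [10] also treats other geometries, in particular convex $\ell_1$-smooth functions on the $\ell_1$ ball by mirror descent. To our knowledge, the rates of Table 1 for $q\ne2$ had not been determined.

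Several ingredients are borrowed:

- The kernel estimator comes from [13, 5], and the epochs from [9].
- Telescoping over radii is the multilevel idea of [8]. Denoising each level by a bound on its norm is analogous to wavelet shrinkage [6].
- Identity (8) is a form of Pizzetti's mean value expansion.
- Gaussian smoothing of a support function is used in online learning [1], and auxiliary sequences driven by the noise appear in [11].

The new steps are the change of directions behind (7), and the coupling of levels that charges the noise of small radii only through its $X$-norm.

Three questions are left open. The factor $(\ln en)^{1/\beta}$ for $\ell_\infty$ may be removable. For norms without symmetries the two bounds can be far apart, and a non-spherical choice of directions is probably needed. Finally, Theorem 3 does not cover values of $\gamma$ so small that (15) fails. In particular, this paper does not close the gap in the power of $\varepsilon$ for convex functions described in [10].
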